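# The Worst-Case Size of Fuzzy and Linear Q-Function Approximators for Unstable Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fuzzy Q-iteration represents Q-functions as linear combinations of membership functions. We determine how many parameters can be saved by designing these functions from the plant model. The plant is linear and stabilizable, and its state matrix is invertible, with eigenvalues $\lambda_i$ of which at least one lies outside the unit circle. The action set is finite and contains a certain set determined by the plant. The rewards are uniformly bounded, uniformly Lipschitz, and supported in a sufficiently large ball. For a discount factor $\gamma$, we prove that the smallest linear approximator with accuracy $\varepsilon$ on this ball for all such rewards has $\varepsilon^{-D_1+o(1)}$ parameters, where $D_1=\sum_i\max\{1,\ln|\lambda_i|/\ln(1/\gamma)\}$. The lower bound allows arbitrary basis functions, and holds even if only the greedy policy must be near-optimal. Fuzzy Q-iteration with an anisotropic triangular partition attains the exponent. When $\gamma|\lambda_i|\ge1$ for all $i$, bounding any fixed number of derivatives of the rewards leaves the exponent unchanged.

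*Key words:* approximate dynamic programming, fuzzy approximation, lower bounds, Kolmogorov width, sign-rank.

## 1 Introduction

Approximate dynamic programming often represents a Q-function as a linear combination of basis functions. In the fuzzy Q-iteration algorithm of Buşoniu, Ernst, De Schutter, and Babuška [3], there is one parameter for each pair of a membership function (MF) and a discrete action. The analysis in [3] places no restriction on the size of the Lipschitz constant of the dynamics. That paper closes by asking for a technique that reaches a given accuracy with few MFs.

There is good reason to expect large savings from the plant model. Expanding dynamics produce rough value functions, which local interpolation approximates slowly. For any fixed policy, however, this roughness can be built into the basis functions. In $D$ dimensions, $\mathrm O(\varepsilon^{-D})$ of them then evaluate the policy to accuracy $\varepsilon$ for all rewards in a bounded Lipschitz class, however unstable the plant is.

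We show that this saving is impossible for optimal control. Consider a stabilizable plant $x_{k+1}=Ax_k+Bu_k$, with $A$ invertible and of spectral radius greater than one. Let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of $A$, and define

$$D_s=\sum_{i=1}^D\max\left\{\frac1s,\ \frac{\ln|\lambda_i|}{\ln(1/\gamma)}\right\}.\tag{1}$$

The finite action set must contain a set that depends only on $(A,B)$. For rational matrices, any sufficiently large integer grid qualifies. The rewards have $s$ bounded derivatives and are supported in a sufficiently large ball.

We prove that a linear approximator containing, for every such reward, a Q-function with an $\varepsilon$-optimal greedy policy has at least $\varepsilon^{-D_s+o(1)}$ parameters. The basis functions may be nonlocal, negative or discontinuous, and the parameters may be computed in any way. Conversely, fuzzy Q-iteration with triangular MFs needs only $\varepsilon^{-D_1+o(1)}$ parameters. So, for Lipschitz rewards, no design of MFs from the plant improves the exponent of triangular partitions. These are worst-case results, in which the hard reward depends on $\varepsilon$ and on the approximator.

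Section 2 discusses earlier work, and Section 3 formulates the problem. Section 4 constructs a family of hard rewards. Section 5 derives the lower and upper bounds, Section 6 evaluates them for two plants, and Section 7 concludes.

## 2 Related work

It is classical that value functions may be only Hölder continuous when expansion outpaces discounting [5]; see also [13]. Roughness limits local interpolation, but gives no lower bound for general basis functions, which may themselves be rough. For these, the classical width estimates for smooth functions [11] give only the order $\varepsilon^{-D/s}$.

The closest result is that of Dong et al. [8]. They use a doubling map to construct scalar problems whose near-optimal piecewise linear policies need exponentially many pieces in the effective horizon. We share their idea that an expanding plant makes the present decision depend on remote digits of the state. Their bound concerns piecewise linear functions, and a single suitable basis function represents the Q-function of their example. Our bound covers all basis functions and gives the exact exponent for each plant in the class considered.

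Successor features [1] exploit the linearity of a fixed policy's value in the reward. Limitations of forward-backward representations for unrestricted rewards on finite spaces are shown in [15]. In [7], a hard process is chosen after the basis is given, whereas here the basis is chosen with full knowledge of the plant. The lower bounds of [2, 14] count simulator queries rather than parameters.

Our proof uses quantized feedback [6], a multiplicity argument for piecewise affine maps in the manner of [4], Forster's rescaling method for sign-rank [9], and Bonami's moment inequality [10]. Formula (1) resembles the data-rate bound for stabilization [12], which involves neither rewards nor discounting.

## 3 Markov decision processes and linear approximators

The state space is $X=\mathbb R^D$, the action set $U\subset\mathbb R^m$ has $M$ elements, and $f(x,u)=Ax+Bu$. For a reward function $\rho$ and $\gamma\in(0,1)$, we write $R^h$ for the discounted return of a policy $h$, $Q^h$ for its Q-function, $Q^*$ for the optimal Q-function, and $V^*(x)=\max_uQ^*(x,u)$. Greedy policies break ties by a fixed ordering of $U$. Norms are Euclidean unless indicated otherwise.

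**Assumption 1** *The matrix $A$ is invertible and has an eigenvalue of modulus greater than one. The pair $(A,B)$ is stabilizable.*

Grouping eigenvalues by their modulus $\mu$ decomposes $A$ into real blocks $A_\mu$. By the Jordan form,

$$\|A_\mu^k\|\le C(|k|+1)^D\mu^k\qquad\text{for all }k\in\mathbb Z.\tag{2}$$

The blocks with $\mu>1$ act on the expanding subspace $X^{\rm u}$.

Let $\Omega$ be a closed ball centered at the origin, and let $s\ge1$ be an integer. The class $\mathcal R_s$ consists of the rewards for which each $\rho(\cdot,u)$ is infinitely differentiable, vanishes outside $\Omega$, and has derivatives of orders $0,\dots,s$ of norm at most one. The *error* of a function $\widehat Q$ is $\sup_{\Omega\times U}|\widehat Q-Q^*|$. Its *loss* is $\sup_\Omega(V^*-R^h)$, where $h$ is greedy in $\widehat Q$.

A *linear approximator* is any finite-dimensional vector space of functions on $X\times U$. Let $n_Q(\varepsilon)$ be the smallest dimension of an approximator that contains, for every $\rho\in\mathcal R_s$, a function with error at most $\varepsilon$. Define $n_h(\varepsilon)$ in the same way, with the loss in place of the error.

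A fuzzy approximator has $N$ nonnegative MFs $\phi_i$ that sum to one, with cores $x_i$. Its dimension is at most $NM$. Fuzzy Q-iteration is a contraction [3], and converges to the bounded solution of

$$\widehat Q(x,u)=\sum_{i=1}^N\phi_i(x)\Big[\rho(x_i,u)+\gamma\max_{u'}\widehat Q(f(x_i,u),u')\Big].\tag{3}$$

## 4 A family of hard reward functions

Throughout this section, Assumption 1 holds. We construct rewards for which the optimal first action encodes a product of $r$ signs. Each sign is an arbitrary function of a small cell that the trajectory visits later. The plant carries the running product, and the reward penalizes any incorrect update.

Fix an integer $r\ge2$ and a number $\nu\in(0,1/s)$. Let $H$ be a large integer and put $\eta=\gamma^{\nu H}$. Constants denoted by $C$ may change from line to line, but do not depend on $H$ or on the signs.

### 4.1 Quantized feedback and a register

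Choose $K$ such that $A+BK$ has spectral radius less than one. Since this condition is open, we may require that no row $K_j$ vanishes on $X^{\rm u}$. With the floor taken componentwise, define

$$\pi(y)=\lfloor Ky\rfloor,\qquad G(y)=Ay+B\pi(y),\qquad y_k=G^k(y).$$

The difference $G(y)-(A+BK)y$ is bounded. Hence a large closed ball $Y$, in a norm for which $A+BK$ is a contraction, satisfies $G(Y)\subseteq Y$. The set $\pi(Y)$ is finite.

Call $y\in Y$ *typical* if:

- (i) $\|y_k-y_l\|\ge2\eta$ for $0\le k<l\le2H$;
- (ii) $\pi$ is constant on the closed ball of radius $\eta$ around $y_k$, for $0\le k\le2H$.

**Lemma 1 (Typical trajectories)** *For large $H$, the typical points occupy at least half the volume of $Y$.*

*Proof:* A *slice* is a subset of $Y$ contained in a translate of $X^{\rm u}$. The *itinerary* of length $k$ of $y$ is $(\pi(y_0),\dots,\pi(y_{k-1}))$. On the points with a given itinerary, $y_k-A^ky$ is constant. Let $J=|\det(A|_{X^{\rm u}})|$. We first show that, uniformly over slices,

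$$\text{a slice has at most }J^ke^{o(k)}\text{ itineraries of length }k.\tag{4}$$

Fix $\ell$ so large that $\|(A|_{X^{\rm u}})^{-\ell}\|\le1$. The itinerary of length $\ell$ is determined by comparisons $K_jA^ky\ge t$, where $j\le m$, $k<\ell$, and $t$ belongs to a finite set. If $\delta$ is small enough, then on a set of diameter at most $\delta$, at most one comparison for each pair $(j,k)$ is nonconstant. Since $m\ell$ half-spaces divide $\mathbb R^D$ into at most $(m\ell+1)^D$ parts, such a set has at most that many itineraries.

Take a slice of diameter at most $\delta$ with a single itinerary. Its image under $G^\ell$ lies in a translate of $A^\ell\mathcal B$, where $\mathcal B$ is the ball of radius $\delta$ in $X^{\rm u}$. Because $\mathcal B\subseteq A^\ell\mathcal B$, comparing volumes shows that a $\delta/2$-separated subset of the image has at most $5^DJ^\ell$ points. The image is therefore a union of at most that many slices of diameter at most $\delta$.

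Iterating, every slice has at most $C_\ell\,[5^D(m\ell+1)^DJ^\ell]^{\lceil k/\ell\rceil}$ itineraries of length $k$. As $\ell$ can be arbitrarily large, (4) follows.

Now fix a slice and $k<l$. On the part with a given itinerary of length $l$,

$$y_l-y_k=(I-A^{k-l})y_l+\text{constant}.$$

On $X^{\rm u}$, the matrices $I-A^{-j}$, $j\ge1$, are invertible and tend to $I$, so their inverses are uniformly bounded. The values of $y_l$ violating (i) thus form a set of diameter at most $C\eta$. The corresponding initial points have volume at most $C\eta J^{-l}$ within the slice.

If (ii) fails at time $k$, some $K_jy_k$ is within $C\eta$ of one of finitely many integers. Since $K_j$ does not vanish on $X^{\rm u}$, the corresponding initial points have volume at most $C\eta J^{-k}$ for each itinerary of length $k$.

Summing over itineraries and times with (4), the atypical part of any slice has volume at most $CH^2e^{o(H)}\eta$. This tends to zero, and Fubini's theorem completes the proof. □

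Next, we embed a shift register in the plant. Assumption 1 implies $B\ne0$, so there is a coordinate vector $e$ with $Be\neq0$. Let $\lambda^p+a_p\lambda^{p-1}+\dots+a_1$ be the minimal polynomial of $Be$ with respect to $A$. The controllable canonical form on the span of the vectors $A^kBe$ provides an injective linear map $Z:\mathbb R^p\to\mathbb R^D$ such that

$$z(\sigma)=\Gamma Z\sigma,\qquad v(\sigma,w)=\Gamma\Big(w+\sum_{j=1}^pa_j\sigma_j\Big)e$$

satisfy $Az(\sigma)+Bv(\sigma,w)=z(\sigma_2,\dots,\sigma_p,w)$ for any scale $\Gamma$. We use only $\sigma\in\{\pm1\}^p$ and $w\in\{\pm1\}$. By linearity,

$$f\big(y+z(\sigma),\ \pi(y)+v(\sigma,w)\big)=G(y)+z(\sigma_2,\dots,\sigma_p,w).\tag{5}$$

Choose $\Gamma$ so large that the $2^p$ *copies* $Y+z(\sigma)$ are at mutual distance greater than one. Let $U_0$ be the finite set of all actions $\pi(y)+v(\sigma,w)$ with $y\in Y$.

**Requirement 1** *The action set $U$ contains $U_0$, and the interior of $\Omega$ contains all the copies.*

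This requirement depends only on $(A,B)$. If these matrices are rational, so are the $a_j$, and we take $\Gamma$ to be an integer that clears their denominators. Then $U_0\subset\mathbb Z^m$.

### 4.2 Test states

Choose $c\in(0,1)$ with $\|A\|^{2c}\le\gamma^{-1/s}$. Define times and resolutions by

$$k_i=1+\big\lfloor(1-(1-c)^{i-1})H\big\rfloor\quad(1\le i\le r),\qquad \tau_k=\eta\gamma^{(H-k)/s}\quad(0\le k\le H).$$

For large $H$, we have $1=k_1<\dots<k_r<H$ and $k_{i+1}-k_i\le2c(H-k_i)$. Consequently,

$$\|A\|^{k_{i+1}-k_i}\tau_{k_i}\le\eta\qquad(1\le i<r).\tag{6}$$

The times $0,k_1,\dots,k_r,H$ are called *marked*. For each $i$, partition $\mathbb R^D$ into a grid of cubes of diameter $\tau_{k_i}$, and let $q_i(y)$ be the cube containing $y_{k_i}$. The *label* of $y$ is $(q_1(y),\dots,q_r(y))$.

**Lemma 2 (Number of labels)** *For large $H$, there is a set $\mathcal Y$ of typical points with distinct labels such that, for all $y,y'\in\mathcal Y$:*

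- *(a) $\|y_k-y'_k\|\le\eta$ at every marked time $k$;*
- *(b) if $\|y_{k_i}-y'_{k_i}\|<\tau_{k_i}$, then $q_i(y)=q_i(y')$.*

*Its cardinality satisfies*

$$S=|\mathcal Y|\ge C^{-1}H^{-D^2}\eta^{D(r+2)}\gamma^{-k_rD_s}.\tag{7}$$

*Proof:* Color the cubes of each grid by their integer coordinates modulo $D+1$. Distinct cubes of the same color in grid $i$ are at distance at least $\tau_{k_i}$. Also partition $Y$ into at most $C\eta^{-D}$ coarse cells of diameter at most $\eta$.

Classify the typical points by the colors of their $r$ cubes and by the coarse cells they visit at marked times. By Lemma 1, some class $Y'$ has volume at least $C^{-1}\eta^{D(r+2)}$. Properties (a) and (b) hold on $Y'$.

Suppose $y,y'\in Y'$ have the same label. By (a) and (ii), $\pi(y)=\pi(y')$. At time $k_i$, their distance is at most $\tau_{k_i}$. By induction, (6) and (ii) show that their distance stays at most $\eta$, and their actions agree, until time $k_{i+1}$. Hence $y_k-y'_k=A^k(y-y')$ for $k\le k_r$, and

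$$\|A(y-y')\|\le\tau_1\le\gamma^{k_r/s},\qquad\|A^{k_r}(y-y')\|\le1.$$

By (2), the component of $y-y'$ in the block of modulus $\mu$ has norm at most $CH^D\min\{\gamma^{1/s},1/\mu\}^{k_r}$. The points of $Y'$ with a given label therefore occupy a volume of at most $CH^{D^2}\gamma^{k_rD_s}$. Selecting one point for each label gives (7). □

### 4.3 Rewards

Let $g=(g_1,\dots,g_r)$, where $g_i$ assigns a sign to every cube of grid $i$ that meets $Y$. Put

$$\chi_g(y)=\prod_{i=1}^rg_i(q_i(y)).$$

A *position* is a triple $(y,k,\sigma)$ with $y\in\mathcal Y$, $0\le k\le2H$ and $\sigma\in\{\pm1\}^p$. Its state is $y_k+z(\sigma)$. An action is *legal* at this position if it equals $\pi(y_k)+v(\sigma,w)$ for a sign $w$ satisfying the following rule.

| Time | Rule |
|---|---|
| $k=0$ | $w$ is arbitrary |
| $k=k_i$ | $w=g_i(q_i(y))\,\sigma_p$ |
| $k=H$ | $w=\sigma_p=1$ |
| unmarked | $w=\sigma_p$ |

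In particular, no action is legal at time $H$ if $\sigma_p=-1$. Let $\mathcal L_u$ be the set of states of the positions at which $u$ is legal.

A reward function sees only the current state and action. The next lemma shows that this suffices to enforce the rules.

**Lemma 3 (Separation)** *If $u$ is illegal at $(y,k,\sigma)$ and $k\le H$, then $y_k+z(\sigma)$ is at distance at least $\tau_k$ from $\mathcal L_u$.*

*Proof:* Suppose $u$ is legal at $(y',l,\sigma')$, and the two states are closer than $\tau_k\le\eta\le1$. The copies are separated, so $\sigma=\sigma'$ and $\|y_k-y'_l\|<\tau_k$. By (ii), $\pi(y_k)=\pi(y'_l)$.

If $k$ is marked, (a) gives $\|y'_k-y'_l\|<2\eta$, so $k=l$ by (i). If $l$ is marked, the same argument applies to $\|y_k-y_l\|$. Thus either both times are unmarked, or they are equal. If they equal $k_i$, then (b) gives $q_i(y)=q_i(y')$.

In every case the two positions have the same legal actions, which is a contradiction. □

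The *test states* are $x_y=y+z(\mathbf 1)$ for $y\in\mathcal Y$, where $\mathbf 1=(1,\dots,1)$. By (a) and (ii), the two actions $u^w=\pi(y)+v(\mathbf 1,w)$, $w=\pm1$, do not depend on $y$.

**Proposition 1 (Optimal actions)** *Under Requirement 1, there is $c_0>0$ such that the following holds for large $H$, with $\Delta=c_0\eta^s\gamma^H$. For every $g$ there is $\rho_g\in\mathcal R_s$ whose optimal Q-function satisfies, for all $y\in\mathcal Y$,*

$$Q^*(x_y,u^{\chi_g(y)})\ge-\Delta/2,\qquad Q^*(x_y,u)\le-\Delta\quad\text{for }u\ne u^{\chi_g(y)}.\tag{8}$$

*Proof:* We use a standard smoothing of the distance function. Fix $u$ and let $b(x)=\min\{1,\operatorname{dist}(x,\mathcal L_u)\}$, with $b=1$ if $\mathcal L_u$ is empty. For $j\ge0$, let $\psi_j$ be the indicator of $\{2^{-j-2}\le b\le2^{-j+1}\}$, convolved with a standard mollifier of radius $2^{-j-3}$.

Since $b$ is 1-Lipschitz, $\psi_j=1$ where $2^{-j-1}\le b\le2^{-j}$, and its support lies in $\{2^{-j-3}\le b\le2^{-j+2}\}$. Its derivatives of order $t\le s$ are bounded by $C2^{jt}$. Each point belongs to at most six supports.

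Take $j_0$ with $2^{-j_0}\le\tau_0$, and put $\psi=\sum_{j=0}^{j_0}2^{-js}\psi_j$. This smooth nonnegative function vanishes on $\mathcal L_u$ and satisfies $\psi\ge b^s$ wherever $b\ge\tau_0$. Its derivatives up to order $s$ are bounded by $C$.

Let $\zeta\ge0$ be a fixed smooth function that equals one on the copies and vanishes outside $\Omega$. Define $\rho_g(\cdot,u)=-c_0\zeta\psi$. For a small constant $c_0$, this reward belongs to $\mathcal R_s$.

All rewards are nonpositive, and legal actions receive zero. By Lemma 3, an illegal action at a position with $k\le H$ has a discounted cost of at least $c_0\gamma^k\tau_k^s=\Delta$.

Start from $x_y$. By (5), as long as the actions are legal, the state at time $k$ is that of a position $(y,k,\sigma)$. If the first action is $u^w$, the legal continuation is unique, and $\sigma_p=w\chi_g(y)$ at time $H$.

For $w=\chi_g(y)$, the actions can therefore remain legal through time $2H$. The return is at least $-\gamma^{2H}/(1-\gamma)$, which exceeds $-\Delta/2$ for large $H$ because $\nu s<1$. Every action sequence with a different first action contains an illegal action by time $H$. The first such action costs at least $\Delta$. □

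## 5 Analysis of the approximator size

Section 5.1 proves the lower bound. Section 5.2 shows that fuzzy Q-iteration attains its exponent for $s=1$. Section 5.3 compares these results with general Lipschitz estimates and with policy evaluation.

### 5.1 Lower bound

We use two published results.

*Forster's theorem* [9, Theorem 4.1]. Suppose $S\ge d$ and any $d$ of the vectors $v_1,\dots,v_S\in\mathbb R^d$ are linearly independent. Then there is an invertible matrix $T$ such that the unit vectors $\bar v_j=Tv_j/\|Tv_j\|$ satisfy $\sum_j\bar v_j\bar v_j^{\mathrm T}=(S/d)I$.

*Bonami's inequality* [10, Theorem 9.21]. If $F$ is a polynomial of degree at most $r$ in independent uniform signs, then for $t\ge2$,

$$\mathbb E|F|^t\le\big((t-1)^r\,\mathbb EF^2\big)^{t/2}.$$

We say that a vector $\xi\in\mathbb R^{\mathcal Y}$ *realizes* $g$ if $\xi_y\chi_g(y)>0$ for all $y$.

**Lemma 4 (Dimension needed for the signs)** *Let $S\ge3$. Consider $\Lambda$ subspaces of $\mathbb R^{\mathcal Y}$, each of dimension at most $d$. If every $g$ is realized by a vector in one of them, then*

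$$d\ge\frac{S}{3\,(2\ln(\Lambda S))^r}.$$

*Proof:* We may assume $d\le S$. Write each subspace as the column span of an $S\times d$ matrix. Only finitely many strict inequalities are required, so we can perturb the matrices until any $d$ rows of each are independent.

Apply Forster's theorem to the rows. This changes the basis and multiplies the rows by positive numbers, so it preserves the realizable signs. If $W$ is a resulting matrix, the orthogonal projection onto its column span is $P=(d/S)WW^{\mathrm T}$. Therefore,

$$\sum_{y'}P_{yy'}^2=P_{yy}=d/S.$$

If a vector $\xi$ in this span realizes $g$, then

$$0<\|\xi\|_1=\langle\chi_g,\xi\rangle=\langle P\chi_g,\xi\rangle\le\|P\chi_g\|_\infty\|\xi\|_1.$$

So, for every $g$, one of the $\Lambda$ projections satisfies $\|P\chi_g\|_\infty\ge1$.

Now draw all the signs in $g$ independently and uniformly. Because the labels are distinct, the $\chi_g(y)$ are distinct multilinear monomials of degree $r$, and hence orthonormal. Each $(P\chi_g)_y$ thus has degree at most $r$ and second moment $d/S$. Summing Bonami's inequality over coordinates and projections gives

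$$1\le\Lambda S\,(t^rd/S)^{t/2}.$$

For $t=2\ln(\Lambda S)$, we have $(\Lambda S)^{2/t}<3$, and the claim follows. □

**Theorem 1 (Lower bound)** *Under Assumption 1 and Requirement 1, for every $\gamma\in(0,1)$ and every integer $s\ge1$,*

$$\min\{n_Q(\varepsilon),n_h(\varepsilon)\}\ge\varepsilon^{-D_s+o(1)}\qquad\text{as }\varepsilon\to0.$$

*The bound remains valid if the approximator may be selected, after seeing the reward, from a library of $\Lambda$ approximators with $\ln\Lambda\le\varepsilon^{-o(1)}$. It also holds for any plant whose state space contains $\Omega$ and which agrees with $Ax+Bu$ whenever both $x$ and $Ax+Bu$ lie in $\Omega$.*

*Proof:* Let $H$ be the largest integer for which $\varepsilon<\Delta/4$. Then

$$\ln(1/\varepsilon)=(1+\nu s)H\ln(1/\gamma)+\mathrm O(1).$$

Suppose $\widehat Q$ has error at most $\varepsilon$ for $\rho_g$. By (8), its greedy action at $x_y$ is $u^{\chi_g(y)}$. The same holds if its loss is at most $\varepsilon$, because $R^h(x)\le Q^*(x,h(x))$.

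Put $\xi_y=\widehat Q(x_y,u^{+1})-\widehat Q(x_y,u^{-1})$. Then $\xi_y\chi_g(y)\ge0$. By the tie-breaking rule, $\chi_g(y)$ has the same value at all $y$ with $\xi_y=0$. Adding a small constant of that sign to every coordinate gives a vector that realizes $g$.

As $\widehat Q$ ranges over an approximator of dimension at most $n$, these vectors lie in a subspace of dimension at most $n+1$. Lemma 4 gives $n+1\ge S^{1-o(1)}\varepsilon^{o(1)}$. Substituting (7),

$$\liminf_{\varepsilon\to0}\frac{\ln n}{\ln(1/\varepsilon)}\ge\frac{(1-(1-c)^{r-1})D_s-\nu D(r+2)}{1+\nu s}.$$

Let $\nu\to0$, and then $r\to\infty$. Neither $U_0$ nor the copies depend on these parameters, so the first two claims follow. The last claim holds because Proposition 1 uses the dynamics only on legal transitions, which begin and end in the copies. □

### 5.2 Upper bound

We use a product of one-dimensional triangular partitions, in coordinates that separate the blocks $A_\mu$. The outermost MFs on each axis are extended as constants, so that the MFs sum to one everywhere.

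**Theorem 2 (Triangular partitions)** *Let $A$ be invertible, and fix any $B$, finite $U$, and $\Omega$. For every $\varepsilon>0$ there is a triangular partition with $N\le\varepsilon^{-D_1+o(1)}$ MFs for which the limit (3) of fuzzy Q-iteration has error and loss at most $\varepsilon$, for every $\rho\in\mathcal R_1$.*

*Proof:* Work in the block coordinates, which changes only constants, and fix a large integer $H$. On the axes of $A_\mu$, use the core spacing $\delta_\mu=\min\{\gamma,1/\mu\}^H$. Then $(\gamma\mu)^k\delta_\mu\le\gamma^H$ for $0\le k\le H$.

Apply the same action sequence from two points $x,x'$ of a grid cell, and then maximize over sequences. With (2), this gives

$$|Q^*(x,u)-Q^*(x',u)|\le C\sum_{k<H}\gamma^k\|A^k(x-x')\|+\frac{2\gamma^H}{1-\gamma}\le\omega,\tag{9}$$

where $\omega=CH^{D+1}\gamma^H$.

We next choose the extent of the grid. Write $x=(x^{\rm u},x^{\rm n})$ for the components with $\mu>1$ and $\mu\le1$. If a trajectory visits $\Omega$ at time $k\ge0$, then

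$$x_0^{\rm u}=A^{-k}x_k^{\rm u}-\sum_{j<k}A^{-j-1}(Bu_j)^{\rm u}$$

is bounded independently of $k$. Thus $Q^*(x,\cdot)=0$ when $\|x^{\rm u}\|_\infty$ exceeds a constant.

Set $\Omega_0=\Omega$. Let $\Omega_{k+1}$ consist of the states $f(x',u)$ with $u\in U$ and $\|(x'-x)^{\rm n}\|_\infty\le1$ for some $x\in\Omega_k$. By (2), $\|x^{\rm n}\|_\infty\le CH^{D+1}$ on $\Omega_k$ for $k\le H$. Choose $\beta=\mathrm O(H^{D+1})$ larger than both bounds, and let the grid cover $[-\beta,\beta]^D$. It has

$$N\le CH^{D(D+1)}\gamma^{-HD_1}$$

cores.

Let $x\in\Omega_k$ with $k<H$, and suppose $\phi_i(x)>0$. Then $\|(x_i-x)^{\rm n}\|_\infty\le1$, so $f(x_i,u)\in\Omega_{k+1}$. Moreover, $|Q^*(x_i,u)-Q^*(x,u)|\le\omega$. Inside the grid, this is (9). Outside the grid, both $x$ and $x_i$ have an expanding coordinate of magnitude at least $\beta$, so both values vanish.

Let $e_k=\sup_{\Omega_k\times U}|\widehat Q-Q^*|$. Comparing (3) with the Bellman equation at the cores yields $e_k\le\omega+\gamma e_{k+1}$. Since $e_H\le2/(1-\gamma)$,

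$$e_k\le\frac{\omega+2\gamma^{H-k}}{1-\gamma}.$$

The trajectory of the greedy policy $h$ from $x_0\in\Omega$ satisfies $x_k\in\Omega_k$, and

$$V^*(x_0)-R^h(x_0)=\sum_{k\ge0}\gamma^k\big[V^*(x_k)-Q^*(x_k,h(x_k))\big].\tag{10}$$

The bracket is at most $2e_k$ for $k<H$, and is always at most $2/(1-\gamma)$. Both the error and the loss are therefore $\mathrm O(H^{D+1}\gamma^H)$. A choice $H=(1+o(1))\ln(1/\varepsilon)/\ln(1/\gamma)$ completes the proof. □

Since $\mathcal R_s\subseteq\mathcal R_1$, Theorems 1 and 2 match whenever $D_s=D_1$.

**Corollary 1 (Exact exponent)** *Let Assumption 1 and Requirement 1 hold. If $s=1$, or if $\gamma|\lambda_i|\ge1$ for all $i$, then*

$$\lim_{\varepsilon\to0}\frac{\ln n_Q(\varepsilon)}{\ln(1/\varepsilon)}=\lim_{\varepsilon\to0}\frac{\ln n_h(\varepsilon)}{\ln(1/\varepsilon)}=\sum_{i=1}^D\max\left\{1,\frac{\ln|\lambda_i|}{\ln(1/\gamma)}\right\}.$$

### 5.3 Lipschitz plants and policy evaluation

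Theorem 1 also determines the best exponent available for nonlinear plants from a Lipschitz constant alone. Part (a) below is the familiar Hölder estimate, included for comparison.

**Corollary 2 (Lipschitz plants)** *Let $L_f>1/\gamma$ and $\alpha=\ln(1/\gamma)/\ln L_f$. Consider plants on a cube in $\mathbb R^D$ that have finitely many actions and are $L_f$-Lipschitz in the state.*

- *(a) For every such plant and every Lipschitz reward, fuzzy Q-iteration on a uniform triangular partition with $N$ MFs has error and loss $\mathrm O(N^{-\alpha/D})$.*
- *(b) There is one such plant on which, for every fixed $s$, every $n$-dimensional linear approximator has worst-case error and worst-case loss at least $n^{-\alpha/D-o(1)}$ over $\mathcal R_s$, even with the best parameters for each reward.*

*Proof:* Comparing equal action sequences gives

$$|Q^*(x,u)-Q^*(x',u)|\le C\sum_{k\ge0}\gamma^k\min\{1,L_f^k\|x-x'\|\}\le C\|x-x'\|^\alpha.$$

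The interpolation error of $Q^*$ is thus $\mathrm O(N^{-\alpha/D})$. By [3, Theorem 3], the error of fuzzy Q-iteration is at most $2/(1-\gamma)$ times this quantity. The loss bound follows from (10).

For (b), take $A=L_fI$ and $B=I$, with $U$ and $\Omega$ as in Requirement 1. Let $f(x,u)$ be the projection of $L_fx+u$ onto a cube containing $\Omega$. Theorem 1 applies with $D_s=D/\alpha$. □

Theorem 4 of [3] states an error of first order in the grid resolution. The constant in its proof contains the Lipschitz constant of the MFs, which for triangular partitions is inversely proportional to the resolution. Corollary 2 shows that this dependence cannot be removed. When $\gamma L_f>1$, no choice of MFs gives a general bound $CN^{-1/D}$ that is uniform over the reward class. Consistency still holds, by part (a).

Finally, we show that the lower bound depends on the maximization over policies. The argument is that of successor features [1].

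**Proposition 2 (Policy evaluation)** *For any plant with finitely many actions and any fixed policy $h$, there is a linear approximator of dimension $\mathrm O(\varepsilon^{-D/s})$ that approximates $Q^h$ uniformly within $\varepsilon$, for every $\rho\in\mathcal R_s$.*

*Proof:* Taylor polynomials of degree less than $s$, on cubes of side proportional to $\varepsilon^{1/s}$, approximate every $\rho\in\mathcal R_s$ within $(1-\gamma)\varepsilon$. These piecewise polynomials form a space of dimension $\mathrm O(\varepsilon^{-D/s})$. Take its image under the linear map $\rho\mapsto Q^h$, whose norm is at most $1/(1-\gamma)$. □

The map $\rho\mapsto Q^*$ is also $1/(1-\gamma)$-Lipschitz. So $\mathrm O(\varepsilon^{-D/s})$ numbers determine $Q^*$ within $\varepsilon$ if they are decoded by planning. The larger exponent $D_s$ is the cost of requiring a linear parameterization.

## 6 Examples: a scalar plant and a manipulator

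Consider $x_{k+1}=2x_k+u_k$, with $U=\{-8,-7,\dots,8\}$ and $\Omega=[-4,4]$. In Section 4.1, we can take

$$K=-2,\qquad Y=[-1,1],\qquad z(\sigma)=2\sigma,\qquad v(\sigma,w)=2w-4\sigma.$$

Requirement 1 is then satisfied. For $\gamma=0.98$, Corollary 1 gives the exponent $\ln2/\ln(1/0.98)\approx34.3$, for every $s$. With ten bounded derivatives, evaluating a fixed policy takes $\mathrm O(\varepsilon^{-0.1})$ basis functions, while representing near-optimal greedy policies takes about $\varepsilon^{-34.3}$.

Next, linearize the standard rigid-body model of the two-link manipulator of [3] at the upright position, using the parameters in Table 1 of that paper. There are two stable poles, and two unstable poles near $3.8$ and $6.0\ \mathrm s^{-1}$. With the sampling period $0.05$ s and $\gamma=0.98$,

$$D_1\approx1+1+9.4+14.8\approx26.$$

Under Requirement 1, the worst-case exponent of this fourth-order linear plant is thus about 26. This figure does not apply to the particular quadratic reward and torque limits used in [3], for which a moderate partition performed well.

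## 7 Conclusions and future work

For invertible, stabilizable linear plants with an expanding mode, and under Requirement 1, we have determined the exponent of the smallest linear approximator that serves all rewards in a bounded Lipschitz class. The exponent is the same for Q-functions and for greedy policies, and fuzzy Q-iteration attains it. In this setting, aligning and spacing a triangular grid according to the modes of the plant yields all the improvement in the exponent that the model can offer.

Several questions remain. When $s>1$ and some eigenvalue satisfies $\gamma|\lambda_i|<1$, our bounds only place the exponent between $D_s$ and $D_1$. We have not treated losses averaged over initial states, nor constructed a single reward that is hard at all accuracies for a given sequence of approximators. It would also be useful to know how far Requirement 1 can be weakened.
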